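# A Counting Proof of Posterior Consistency for Nonparametric Bayes Classification on Manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bhattacharya and Dunson proved strong posterior consistency for a kernel mixture model of a class label and a feature lying in a compact metric space. We give a short, self-contained proof of this theorem under the same assumptions. The main observation is that a string of latent cluster labels is exactly as likely as each of its rearrangements. This bounds the likelihood for all mixing measures at once, and consistency then follows from Markov's inequality. The proof uses no tests, no covering of the class of mixtures and no law of large numbers. We also give short proofs of the accompanying theorems on prior support and on the Bayes factor for independence, and identify the growth rate of the Bayes factor as the mutual information.

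*Key words and phrases.* Bayes factor; Classification; Compact metric space; Kernel mixture; Method of types; Posterior consistency.

## 1. Introduction

In many classification problems the feature $X$ is a direction or a shape, and so lies on a compact manifold. A Bayesian can predict the label $Y$ by placing a prior on the joint density of $(X,Y)$ and conditioning on $X$. The resulting classifier is accurate in large samples if the posterior concentrates near the true density in total variation. Bhattacharya and Dunson [3] proposed a mixture of product kernels for this purpose. Their main result, Theorem 2.3 of [3], establishes this concentration on any compact metric space.

Their proof has several layers. A covering argument shows that the true density is in the uniform support of the prior, and hence in its Kullback-Leibler (KL) support. The $L^1$ entropy of the joint model is then reduced to that of the class-conditional mixtures. The bound on the latter entropy is imported from [4], as is the passage from entropy to consistency. That passage is the sieve method of [8], which relies on exponentially powerful tests and on the argument of [10].

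Other general methods are available. [2] avoid tests but require brackets for the class of densities, and [12] requires a Hellinger cover with a summability condition on the prior. [5] work on compact metric spaces, with priors built from finite-dimensional submodels. Closest to our approach is [14], where a square root of the likelihood is used to deduce consistency from a subexponential bound on the largest likelihood ratio. Recently [1] developed this principle for sieves and applied it to Gaussian location mixtures on the line.

We use the same square root device, so the task is to bound the largest likelihood ratio. Our contribution is to do this by counting rearrangements of the latent labels. The count is the basic one of the method of types [6]. Integrating a maximized likelihood is an idea of [11], and likelihood bounds obtained by summing over hidden labels are used in order estimation ([9], [7]). We know of no earlier proof of the theorem of [3] along these lines. None of the cited results is assumed below.

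[3] also test whether the feature distribution differs between classes, and show that their Bayes factor grows exponentially when it does. Their proof uses tests for weak neighborhoods and Stirling's formula. We replace both by a factorization, which also gives the exact exponent.

The paper is arranged as follows. §2 states the model and the consistency results, §3 treats the Bayes factor, and §4 compares the proofs. All proofs are given in the Appendix (§5). Theorems and corollaries are numbered as in [3].

## 2. Consistency in Classification

**2.1. The mixture model.** Let $(\mathbb X,\rho)$ be a compact metric space with a base measure $\lambda_1$, and let $\mathbb Y=\{1,\dots,L\}$. Write $z=(x,y)$ for a point of $\mathcal Z=\mathbb X\times\mathbb Y$, and $\lambda$ for the product of $\lambda_1$ and counting measure. For each location $\mu\in\mathbb X$ and precision $\kappa\ge0$, let $K(\cdot\,;\mu,\kappa)$ be a probability density with respect to $\lambda_1$. The model of [3] is

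$$
f(x,y;P,\kappa)=\int_{\mathbb X\times S_{L-1}}\nu_y\,K(x;\mu,\kappa)\,P(d\mu\, d\nu). \tag{2.1}
$$

Here $S_{L-1}$ is the simplex of probability vectors on $\mathbb Y$. The mixing measure $P$ belongs to the space $\mathcal M$ of probability measures on $\mathbb X\times S_{L-1}$, which is compact and metrizable in the weak topology. A prior $\Pi_1$ on $(P,\kappa)$, not necessarily of product form, induces a prior $\Pi$ on densities.

The observations $z_i=(x_i,y_i)$ are iid with density $f_t$. Expectations and almost sure statements refer to this law. Given $\mathbf z_n=(z_1,\dots,z_n)$, the posterior is

$$
\Pi(B\mid\mathbf z_n)=\frac{\int_B R_n\,d\Pi}{\int R_n\,d\Pi},\qquad R_n(f)=\prod_{i=1}^n\frac{f(z_i)}{f_t(z_i)}. \tag{2.2}
$$

**2.2. Prior support and strong consistency.** The first result says that the prior charges every uniform neighborhood of the truth.

THEOREM 2.1. *Suppose that*

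**A1:** *$K$ is continuous in $(x,\mu,\kappa)$;*

**A2:** *for each continuous $\phi:\mathbb X\to\mathbb R$, $\int K(x;\mu,\kappa)\phi(\mu)\lambda_1(d\mu)\to\phi(x)$ uniformly in $x$ as $\kappa\to\infty$;*

**A3:** *$(P_t,\kappa)\in\operatorname{supp}(\Pi_1)$ for an unbounded set of $\kappa$, where $P_t(d\mu\,d\nu)=\sum_{l}f_t(\mu,l)\lambda_1(d\mu)\delta_{e_l}(d\nu)$ and $e_1,\dots,e_L$ are the vertices of $S_{L-1}$;*

**A4:** *$f_t$ is continuous.*

*Then $\Pi(\|f-f_t\|_\infty<\epsilon)>0$ for every $\epsilon>0$.*

Write $KL(f_t;f)=\int f_t\log(f_t/f)\,d\lambda$. The density $f_t$ is in the KL support of $\Pi$ if $\Pi(KL(f_t;f)<\delta)>0$ for all $\delta>0$.

COROLLARY 2.2. *Suppose that* **A1–A4** *hold and that*

**A5:** *$f_t$ is everywhere positive.*

*Then $\Pi(f\ge e^{-\delta}f_t\text{ on }\mathcal Z)>0$ for every $\delta>0$. In particular, $f_t$ is in the KL support of $\Pi$.*

We now state the main theorem. In it $\mathcal K_1$, $a_1,a_2,a_3$ and $A_1,\dots,A_4$ are positive constants.

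THEOREM 2.3. *Suppose that* **A1–A5** *hold and that*

**A6:** *$|K(x;\mu,\kappa)-K(x;\mu',\kappa)|\le A_1\mathcal K^{a_1}\rho(\mu,\mu')$ for all $x,\mu,\mu'$, whenever $\mathcal K\ge\mathcal K_1$ and $\kappa\in[0,\mathcal K]$;*

**A7:** *$|K(x;\mu,\kappa)-K(x;\mu,\kappa')|\le A_2\mathcal K^{a_2}|\kappa-\kappa'|$ for all $x,\mu$, whenever $\mathcal K\ge\mathcal K_1$ and $\kappa,\kappa'\in[0,\mathcal K]$;*

**A8:** *for each $\epsilon>0$, $\mathbb X$ is a union of at most $A_3\epsilon^{-a_3}+A_4$ sets of diameter at most $\epsilon$;*

**A9:** *there are $a<(a_1a_3)^{-1}$ and $\beta>0$ such that $\Pi_1(\kappa>n^a)\le e^{-n\beta}$ for all large $n$.*

*Then every total variation neighborhood of $f_t$ has posterior probability tending to one almost surely. More precisely, for each $\epsilon>0$,*

$$
\limsup_{n\to\infty}\frac1n\log\Pi\big(\|f-f_t\|_1\ge\epsilon\mid\mathbf z_n\big)\le-\min(\epsilon^2/8,\ \beta)\quad\text{a.s.} \tag{2.3}
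$$

These are the assumptions of [3]. In particular, the kernel need not be symmetric and $\mathbb X$ need not be a manifold.

For the application to classification, factor a joint density as $f(x,y)=g(x)p(y,x)$, where $g$ is the density of $X$ and $p(\cdot,x)$ is the vector of class probabilities at $x$. Define $g_t$ and $p_t$ in the same way from $f_t$.

COROLLARY 2.4. *Under* **A1–A9**, *for every bounded measurable $w\ge0$ (for instance $w=g_t$) and every $\epsilon>0$,*

$$
\Pi\Big(\max_{y}\int|p(y,x)-p_t(y,x)|\,w(x)\,\lambda_1(dx)<\epsilon\ \Big|\ \mathbf z_n\Big)\to1\quad\text{a.s.}
$$

## 3. Consistency in Testing

**3.1. The Bayes factor.** In this section $\Pi$ is any prior on densities on $\mathcal Z$, and **A1–A9** are not assumed. The null hypothesis is that $X$ and $Y$ are independent. Under the alternative, [3] give $f$ the prior $\Pi$. Under the null, they give $g$ the prior induced by $\Pi$, and independently give the law $q$ of $Y$ a Dirichlet prior $\mathrm{Diri}(\mathbf b)$. The Bayes factor for the alternative is therefore

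$$
BF=\frac{\int\prod_i f(z_i)\,\Pi(df)}{\int\prod_i g(x_i)\,\Pi(df)\ \int\prod_i q(y_i)\,\mathrm{Diri}(dq;\mathbf b)}. \tag{3.1}
$$

**3.2. Rate of growth.** Let $q_t$ be the true law of $Y$, and let $I=KL(f_t;g_tq_t)$ be the mutual information of $X$ and $Y$. It is at most $\log L$, and it vanishes only under independence.

THEOREM 3.1. *If $f_t$ is in the KL support of $\Pi$, then $n^{-1}\log BF\to I$ a.s. Hence, if $X$ and $Y$ are dependent, $e^{-n\beta_0}BF\to\infty$ a.s. for every $\beta_0\in(0,I)$.*

[3] obtain the last conclusion for some unspecified $\beta_0>0$. Limits of log Bayes factors in terms of KL divergences are studied in [13]. For contingency tables, the connection with mutual information appears in [15].

## 4. Discussion

The proof of Theorem 2.3 keeps one step of the entropy approach: the location and precision of a single kernel are rounded, which is what **A6–A8** are designed for. The remaining steps are replaced.

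- The mixing weights are never approximated, and no net or system of brackets for the mixtures is built. Inequality (5.3) removes the weights altogether.
- The class label becomes part of the latent label, so no reduction to class-conditional densities is needed.
- The sieve theorem and its tests give way to the three expectations in (5.6).
- The posterior denominator is bounded for every sample, without Schwartz's argument.

The only limit theorem of probability that remains is the first Borel-Cantelli lemma.

## 5. Appendix

We repeatedly use the following fact. If $W_n\ge0$ are random variables with finite means, then almost surely

$$
W_n\le n^2\,EW_n\quad\text{for all large }n. \tag{5.1}
$$

Indeed, by Markov's inequality the $n$th inequality fails with probability at most $n^{-2}$, and the Borel-Cantelli lemma applies.

**5.1. Proof of Theorem 2.1 and Corollary 2.2.** If $(x_m,P_m,\kappa_m)\to(x,P,\kappa)$, then

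$$
\begin{aligned}
|f(x_m,y;P_m,\kappa_m)-f(x,y;P,\kappa)|\le{}&\sup_\mu|K(x_m;\mu,\kappa_m)-K(x;\mu,\kappa)|\\
&+\Big|\int\nu_yK(x;\mu,\kappa)\,d(P_m-P)\Big|.
\end{aligned}
$$

The first term tends to zero by **A1** and compactness, and the second by weak convergence. So (2.1) is jointly continuous, and hence uniformly continuous on each compact set $\mathcal Z\times\mathcal M\times[0,\mathcal K]$. It follows that

$$
U=\{(P,\kappa):\|f(\cdot\,;P,\kappa)-f_t\|_\infty<\epsilon\}
$$

is open. Since $f(x,y;P_t,\kappa)=\int K(x;\mu,\kappa)f_t(\mu,y)\lambda_1(d\mu)$, assumptions **A2** and **A4** give $(P_t,\kappa)\in U$ for all large $\kappa$. By **A3**, $U$ meets the support of $\Pi_1$, so $\Pi_1(U)>0$.

For the corollary take $\epsilon=(1-e^{-\delta})\min f_t$, which is positive by **A4** and **A5**. On $U$ we then have $f\ge e^{-\delta}f_t$, and so $KL(f_t;f)\le\delta$. $\square$

**5.2. Proof of Theorem 2.3.** Increasing $a$ preserves the tail bound in **A9**, so we may assume $0<a<(a_1a_3)^{-1}$. Also $\lambda_1(\mathbb X)<\infty$, because the density $f_t$ has a positive minimum. We first show that a single function of small integral dominates all likelihoods with $\kappa\le n^a$.

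LEMMA 5.1. *For all large $n$ there is a measurable function $H_n$ on $\mathcal Z^n$ with $\int H_n\,d\lambda^n\le e^{o(n)}$ such that*

$$
\prod_{i=1}^nf(z_i;P,\kappa)\le H_n(\mathbf z_n)\quad\text{for all }\mathbf z_n\in\mathcal Z^n,\ P\in\mathcal M,\ \kappa\le n^a.
$$

PROOF. Fix $r$ with $aa_1<r<1/a_3$. By **A8**, there are points $\mu_1,\dots,\mu_N$, with $N=O(n^{ra_3})$, such that every $\mu\in\mathbb X$ is within $n^{-r}$ of one of them. Assigning $\mu$ to the first such point gives a Borel partition $C_1,\dots,C_N$ of $\mathbb X$. Let $T$ be the set of multiples of $n^{-1-aa_2}$ in $[0,n^a]$, so that $\log|T|=O(\log n)$.

Given $\kappa\le n^a$, round it down to $\tau\in T$. By **A6** and **A7** with $\mathcal K=n^a$,

$$
K(x;\mu,\kappa)\le K(x;\mu_h,\tau)+\eta_n\quad\text{for }\mu\in C_h,\qquad \eta_n=A_1n^{aa_1-r}+A_2n^{-1}\to0.
$$

For a label $j=(h,l)$ in $J=\{1,\dots,N\}\times\mathbb Y$, put

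$$
k_{j,\tau}(x,y)=\mathbf 1\{y=l\}\,\{K(x;\mu_h,\tau)+\eta_n\},\qquad w_j=\int_{C_h\times S_{L-1}}\nu_l\,dP .
$$

Each $k_{j,\tau}$ has integral $1+\eta_n\lambda_1(\mathbb X)$, the weights $w_j$ sum to one, and $f(\cdot\,;P,\kappa)\le\sum_jw_jk_{j,\tau}$. Expanding the product gives

$$
\prod_{i=1}^n f(z_i;P,\kappa)\le\sum_{s\in J^n}w_{s_1}\cdots w_{s_n}\prod_{i=1}^nk_{s_i,\tau}(z_i). \tag{5.2}
$$

Let $m(s)$ be the number of distinct rearrangements of the string $s$. When $n$ labels are drawn independently from $w$, these $m(s)$ strings are equally likely. Hence, whatever $P$ is,

$$
w_{s_1}\cdots w_{s_n}\le\frac1{m(s)}. \tag{5.3}
$$

The likelihood is therefore dominated by

$$
H_n(\mathbf z_n)=\sum_{\tau\in T}\sum_{s\in J^n}\frac1{m(s)}\prod_{i=1}^nk_{s_i,\tau}(z_i).
$$

Each rearrangement class contributes exactly one to $\sum_s1/m(s)$. A class is determined by how often each of the $NL$ labels occurs, so there are at most $(n+1)^{NL}$ classes. Thus

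$$
\int H_n\,d\lambda^n\le|T|\,(n+1)^{NL}\,\{1+\eta_n\lambda_1(\mathbb X)\}^n=e^{o(n)},
$$

because $ra_3<1$ and $\eta_n\to0$. $\square$

PROOF OF THEOREM 2.3. Let $B=\{f:\|f-f_t\|_1\ge\epsilon\}$. For $f\in B$, the affinity $\alpha=\int\sqrt{ff_t}\,d\lambda$ satisfies, by the Cauchy-Schwarz inequality,

$$
\epsilon^2\le\int(\sqrt f-\sqrt{f_t})^2d\lambda\int(\sqrt f+\sqrt{f_t})^2d\lambda=4(1-\alpha^2).
$$

By independence of the observations,

$$
E\sqrt{R_n(f)}=\alpha^n\le e^{-n\epsilon^2/8}\qquad(f\in B). \tag{5.4}
$$

Put $M_n=H_n(\mathbf z_n)/\prod_if_t(z_i)$. When $\kappa\le n^a$, Lemma 5.1 gives $R_n\le M_n$, and so $R_n\le\sqrt{M_n}\sqrt{R_n}$. Hence the numerator in (2.2) satisfies

$$
\int_BR_n\,d\Pi\le\sqrt{M_n}\int_B\sqrt{R_n}\,d\Pi+\int_{\{\kappa>n^a\}}R_n\,d\Pi_1. \tag{5.5}
$$

We bound the means of the three random quantities on the right by Lemma 5.1, (5.4) and **A9** respectively, using Tonelli's theorem and $ER_n=1$:

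$$
EM_n\le e^{o(n)},\qquad E\int_B\sqrt{R_n}\,d\Pi\le e^{-n\epsilon^2/8},\qquad E\int_{\{\kappa>n^a\}}R_n\,d\Pi_1\le e^{-n\beta}. \tag{5.6}
$$

Applying (5.1) to each shows that, almost surely, the numerator is at most $\exp\{-n\min(\epsilon^2/8,\beta)+o(n)\}$.

For every $\delta>0$ and every sample, the denominator in (2.2) is at least $e^{-n\delta}\,\Pi(f\ge e^{-\delta}f_t\text{ on }\mathcal Z)$. The last factor is a positive constant by Corollary 2.2. Dividing, and then letting $\delta\downarrow0$, gives (2.3). $\square$

**5.3. Proof of Corollary 2.4.** We have $(p-p_t)g_t=(f-f_t)+p\,(g_t-g)$, where $0\le p\le1$ and $\|g-g_t\|_1\le\|f-f_t\|_1$. So for every $y$,

$$
\int|p(y,x)-p_t(y,x)|\,g_t(x)\,\lambda_1(dx)\le2\|f-f_t\|_1 .
$$

Since $\min g_t>0$, the weight $w$ is at most a constant multiple of $g_t$. The claim follows from Theorem 2.3. $\square$

**5.4. Proof of Theorem 3.1.** We need one standard lemma, whose lower bound goes back to [10].

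LEMMA 5.2. *Let $u_1,u_2,\dots$ be iid with density $h_t$, and let $h_t$ be in the KL support of a prior $\Lambda$. Then $W_n=\int\prod_{i\le n}\{h(u_i)/h_t(u_i)\}\,\Lambda(dh)$ satisfies $n^{-1}\log W_n\to0$ a.s.*

PROOF. Since $EW_n\le1$, (5.1) gives $\limsup n^{-1}\log W_n\le0$ a.s.

For the lower bound fix $\delta>0$, let $V=\{h:KL(h_t;h)<\delta\}$, and put $\psi(u)=\int\log\{h_t(u)/h(u)\}\,\Lambda(dh\mid V)$. The negative part of $\log(h_t/h)$ is at most $h/h_t$, which has mean at most one. So Fubini's theorem applies, and $\psi(u_1)$ is integrable with mean at most $\delta$. By Jensen's inequality,

$$
\log W_n\ge\log\Lambda(V)-\sum_{i=1}^n\psi(u_i).
$$

The strong law of large numbers gives $\liminf n^{-1}\log W_n\ge-\delta$ a.s. Now let $\delta\downarrow0$ along a sequence. $\square$

PROOF OF THEOREM 3.1. The lemma applies to each of the three integrals in (3.1). For the integral over $f$, this is the hypothesis. For $g$, it follows from the log-sum inequality $KL(g_t;g)\le KL(f_t;f)$. For $q$, it holds because $KL(q_t;q)\to0$ as $q\to q_t$ and the Dirichlet law has full support. Hence, almost surely,

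$$
\frac1n\log BF=\frac1n\sum_{i=1}^n\log\frac{f_t(x_i,y_i)}{g_t(x_i)\,q_t(y_i)}+o(1).
$$

The summands are iid with finite mean $I$, so the strong law completes the proof. $\square$
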